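# On scalarization of vector discrete problems of mixed majority choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite problem with $n$ nonnegative criteria, in which distinct values of each criterion differ by a factor of at least $c$. Emelichev and Pashkevich proved that for $c=2$ every majority efficient solution minimizes a linear convolution of criteria. Such solutions need not exist. We extend the theorem to their mixed versions, the maximal lotteries, which always exist. If the criteria have no ties, the same factor 2 suffices for every most probable point of every maximal lottery, and for $c>3$ the points missed by the convolution have total probability less than $2/((c-1)(c-2))$. If arbitrary ties are allowed, the factor needed in the worst case to find even one point of the support is $\sqrt n+O(n^{1/3})$.

## 1 Introduction

The simplest way to scalarize a vector optimization problem is to minimize a linear convolution of criteria (LCC), that is, their sum with positive weights. This yields all efficient solutions of a linear problem (Koopmans [1]) and all properly efficient solutions of a convex one (Geoffrion [2]). In a discrete problem solutions may be lost unless the values of the criteria lie far apart, or are moved apart by a transformation [3,4].

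For $n$ nonnegative criteria, Emelichev and Yanushkevich [4] showed that a ratio of $n$ between distinct values suffices to find the whole Pareto set. The main theorem of Emelichev and Pashkevich [5] states that the ratio 2, independent of $n$, suffices to find all majority efficient solutions.

Because of the Condorcet paradox, there may be no majority efficient solution, and this case is excluded in [5] by assumption. The classical remedy of Kreweras [6] and Fishburn [7] is to admit probability distributions that are not beaten on average. These are called maximal lotteries.

Maximal lotteries are efficient with respect to stochastic dominance (see [8]). By Carroll's theorem [9] (see also [10]), their supports therefore minimize a sum of some increasing transformations of the criteria, chosen for the lottery at hand. In the different setting of metric voting, every point of the support approximately minimizes the total cost [11]. For exact minimization of a convolution of the given criteria, the only earlier guarantee known to us is the ratio $n$ from [4].

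Does a ratio independent of $n$ remain sufficient for maximal lotteries? The answer depends on ties. If the criteria have no ties, we prove the following.

- The ratio 2 suffices to find every most probable point of every maximal lottery, and the ratio $\max\{2,\sqrt n\}$ suffices to find the whole support (Theorem 1).
- For a ratio $c>3$, the missed points have total probability less than $2/((c-1)(c-2))$ (Theorem 2).

Both theorems in fact restrict only ties involving points of the support. Theorem 1 also allows the point being sought to have ties, so it contains the theorem of [5] in full. Under these weaker assumptions, the bounds that do not involve $n$ are best possible (Theorem 3).

With arbitrary ties no constant ratio suffices. The ratio needed to guarantee one point of the support is then $\sqrt n+O(n^{1/3})$ (Theorem 4 and Corollary 2).

## 2 Basic concepts

Let $n\ge2$ and $N_n=\{1,\dots,n\}$. Let $Y\subset\mathbf R^n$ be a finite set of at least two points, whose coordinates (criteria) are to be minimized. Put

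$$g(z,x)=\sum_{i=1}^n\operatorname{sign}(z_i-x_i).$$

The point $x$ *beats* $z$ if $g(z,x)>0$. The set of *majority efficient* solutions is

$$M^n(Y)=\{y\in Y:\ g(z,y)\ge0\ \text{ for all } z\in Y\}.$$

Let $\Lambda^n(Y)$ be the set of points that minimize $\sum_i\lambda_iy_i$ over $Y$ for some positive $\lambda_1,\dots,\lambda_n$. Clearly $y\notin\Lambda^n(Y)$ if some point $z\ne y$ of the convex hull of $Y$ satisfies $z\le y$.

For $c>1$, we call $Y$ *$c$-separated* if $Y\subset\mathbf R^n_+$ and

$$\forall y,z\in Y\ \ \forall i\in N_n\quad (z_i>y_i\ \Longrightarrow\ z_i\ge cy_i).$$

In these terms, Theorem 2 of [5] says that $M^n(Y)\subseteq\Lambda^n(Y)$ for every 2-separated set $Y$.

A point of $Y$ is *untied* if it differs from every other point of $Y$ in every coordinate. The set $Y$ *has no ties* if all its points are untied.

A probability distribution $p$ on $Y$ is a *maximal lottery* if

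$$g(z,p):=\sum_{x\in Y}p(x)g(z,x)\ge0\quad\text{for all } z\in Y.$$

Since $g$ is skew-symmetric, the minimax theorem shows that a maximal lottery exists. A point $y$ lies in $M^n(Y)$ exactly when the distribution concentrated at $y$ is maximal. For $Y=\{(1,2,4),(2,4,1),(4,1,2)\}$, the set $M^3(Y)$ is empty and the uniform distribution is maximal.

We write $S(p)$ for the support of $p$, call a point of largest probability a *mode*, and put

$$\delta(p)=p\big(Y\setminus\Lambda^n(Y)\big).$$

If $p$ and $p'$ are maximal lotteries, possibly equal, then

$$g(z,p)=0\quad\text{for all } z\in S(p').\tag{1}$$

Indeed, the sum $\sum_zp'(z)g(z,p)$ has nonnegative terms and equals $-\sum_xp(x)g(x,p')\le0$.

For any distribution $p$, the definition of $g$ gives

$$g(z,p)-g(y,p)=\sum_{i=1}^n\operatorname{sign}(z_i-y_i)\big(p\{x:x_i=y_i\}+2B_i+p\{x:x_i=z_i\}\big),\tag{2}$$

where $B_i$ is the probability that $x_i$ lies strictly between $y_i$ and $z_i$.

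## 3 Solvability test

Fix $y\in Y$. For $z\in Y$ put

$$D=D(z)=\{i:z_i<y_i\},\qquad U=U(z)=\{i:z_i>y_i\}.$$

For $i\in U$, let $k_i=k_i(z)\ge1$ be the number of distinct values that the $i$th criterion takes in the interval $(y_i,z_i]$.

The first lemma develops the choice of weights $\lambda_i=1/y_i$ made in [5].

**Lemma 1.** *Let $Y$ be $c$-separated. Suppose that positive numbers $w_1,\dots,w_n$ satisfy*

$$\sum_{i\in D}w_i\le\sum_{i\in U}(c^{k_i}-1)w_i\quad\text{for all } z\in Y.\tag{3}$$

*Then $y\in\Lambda^n(Y)$.*

**Proof.** If $y_i>0$, put $\zeta_i=y_i$. Otherwise choose $\zeta_i>0$ so that every positive value of the $i$th criterion is at least $c^{|Y|}\zeta_i$. Then $(z_i-y_i)/\zeta_i$ is at least $-1$ for $i\in D$ and at least $c^{k_i}-1$ for $i\in U$. With $\lambda_i=w_i/\zeta_i$, inequality (3) gives $\sum_i\lambda_i(z_i-y_i)\ge0$. ∎

Given a distribution $p$, let $p_{i0}=p_{i0}(y)$ be the probability that $x_i=y_i$. For $j\ge1$, let $p_{ij}=p_{ij}(y)$ be the probability that $x_i$ equals the $j$th distinct value of the $i$th criterion above $y_i$. If there is no such value, put $p_{ij}=0$.

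**Lemma 2.** *Let $p$ be a maximal lottery, $y\in S(p)$ and $z\in Y$. Then*

$$\sum_{i\in D}p_{i0}\le\sum_{i\in U}\Big(p_{i0}+2\sum_{0<j<k_i}p_{ij}+p_{ik_i}\Big).\tag{4}$$

*If all points of $S(p)\setminus\{y\}$ are untied, then also*

$$|D|\le\sum_{i\in U}\Big(1+\frac2{p(y)}\sum_{0<j<k_i}p_{ij}\Big).\tag{5}$$

**Proof.** We may assume $z\ne y$. By (1), we have $g(z,p)-g(y,p)\ge0$. Together with (2), this gives (4).

To prove (5), consider the difference $\operatorname{sign}(z_i-x_i)-\operatorname{sign}(y_i-x_i)$. For $x=y$ and for $x=z$ it equals $\operatorname{sign}(z_i-y_i)$. Any other point $x\in S(p)$ is untied, so the difference equals 2 if $y_i<x_i<z_i$ and is nonpositive otherwise. Multiplying by $p(x)$ and summing over $x$ and $i$, we get

$$\big(p(y)+p(z)\big)\big(|D|-|U|\big)\le2\sum_{i\in U}\ \sum_{0<j<k_i}p_{ij}.$$

Divide by $p(y)+p(z)$. Since the right side is nonnegative and $p(y)+p(z)\ge p(y)$, inequality (5) follows. ∎

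## 4 Sufficient conditions of solvability

**Theorem 1.** *Let $Y$ be $c$-separated with $c\ge2$, let $p$ be a maximal lottery, and let $y\in S(p)$. Suppose that the other points of $S(p)$ are untied. Then $y\in\Lambda^n(Y)$ under either of the following conditions:*

*(a) $p(x)\le\frac{c^2-2}{2}\,p(y)$ for all $x\in Y$;*

*(b) $c^2\ge n$.*

**Proof.** We verify (3) with $w_1=\dots=w_n=1$.

(a) Each value of a criterion above $y_i$ is taken by at most one point of $S(p)$. Hence $2p_{ij}\le(c^2-2)p(y)$ for $j\ge1$, and (5) gives

$$|D|\le\sum_{i\in U}\big(1+(k_i-1)(c^2-2)\big).$$

It remains to check that $1+(k-1)(c^2-2)\le c^k-1$ for every integer $k\ge1$. For $k=1$ this is the assumption $c\ge2$, and for $k=2$ it is an equality. When $k\ge2$ increases by one, the left side grows by $c^2-2$ and the right side by $c^k(c-1)\ge c^2$.

(b) If $k_i=1$ for all $i\in U$, then (5) gives $|D|\le|U|\le(c-1)|U|$. Otherwise the right side of (3) is at least $c^2-1\ge n-1\ge|D|$. ∎

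For $c=2$ and $p$ concentrated at $y$, the assumption on ties is vacuous and (a) holds. This special case is Theorem 2 of [5]. For $c=2$ and general $p$, condition (a) says that $y$ is a mode.

**Corollary 1.** *If $Y$ is 2-separated and has no ties, then every mode of every maximal lottery belongs to $\Lambda^n(Y)$.*

For a large ratio, the LCC finds almost all of the probability, whatever the numbers of criteria and of points.

**Theorem 2.** *Let $Y$ be $c$-separated with $c>3$, and let $p$ be a maximal lottery whose support points are untied. Then*

$$\delta(p)<\frac2{(c-1)(c-2)}.$$

**Proof.** Let $y\in S(p)$, so that $p_{i0}=p(y)$ for all $i$. Put

$$w_i=\frac2{p(y)}\sum_{j\ge0}c^{-j-1}p_{ij}.$$

If $z\ne y$, then $D\cup U=N_n$, and (5) gives

$$\sum_{i\in U}c^{k_i}w_i\ge\sum_{i\in U}\Big(2+\frac2{p(y)}\sum_{0<j<k_i}p_{ij}\Big)\ge|U|+|D|=n.$$

Thus (3) holds whenever $\sum_iw_i\le n$. By Lemma 1, every $y\in S(p)\setminus\Lambda^n(Y)$ satisfies $\sum_iw_i>n$, that is,

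$$\Big(1-\frac2c\Big)p(y)<\frac2n\sum_{i=1}^n\sum_{j\ge1}c^{-j-1}p_{ij}(y).\tag{6}$$

The points of $S(p)$ have distinct $i$th coordinates. Therefore $\sum_{y\in S(p)}p_{ij}(y)\le1$ for fixed $i$ and $j$. We may assume $\delta(p)>0$. Summing (6) over $S(p)\setminus\Lambda^n(Y)$ yields

$$\frac{c-2}{c}\,\delta(p)<2\sum_{j\ge1}c^{-j-1}=\frac2{c(c-1)}.\qquad∎$$

Two examples show the limits of these results for sets without ties.

**Example 1.** Let $1<c<2$ and $Y=\{(1,1),(0,c),(c,0)\}$. The point $(1,1)$ is majority efficient, but the mean of the other two points dominates it. So the ratio 2 in Corollary 1 cannot be lowered.

**Example 2.** Let $n$ be even, $1<c<\sqrt n$ and $q\ge1$. In each odd coordinate, arrange $2q+1$ points in the increasing order

$$x^0,\ y^1,\ x^1,\ \dots,\ y^q,\ x^q.$$

In each even coordinate, use the reverse order.

Add points $z^{sj}$, where $1\le s\le q$ and $j\in N_n$, as follows. In coordinate $i$, let $x$ be the point that follows $y^s$. Insert $z^{si}$ immediately after $x$, and insert the points $z^{sj}$ with $j\ne i$ immediately before $y^s$. Assign positive values so that $x_i=cy^s_i$ and $z^{si}_i=c^2y^s_i$, and let all other ratios of consecutive values equal a large number $T\ge c$. The resulting set $Y$ is $c$-separated and has no ties.

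Put $p(y^s)=\mu$ and $p(x^s)=(n-1)\mu/2$, with $\mu$ chosen so that these probabilities sum to 1. The function $g$ vanishes on pairs of support points, and (2) gives

$$g(z^{sj},p)=\big(\mu+(n-1)\mu\big)-(n-1)\mu>0.$$

Hence $p$ is maximal. The mean of $z^{s1},\dots,z^{sn}$ is at most $(c^2/n+1/T)y^s$, so no $y^s$ belongs to $\Lambda^n(Y)$ when $T$ is large.

Thus the bound $c^2\ge n$ in Theorem 1(b) cannot be lowered for even $n$. Moreover, $\delta(p)\ge q\mu$, and $q\mu\to2/(n+1)$ as $q\to\infty$. If $n$ is the least even integer above $c^2$, this limit is at least $2/(c^2+3)$. So Theorem 2 is asymptotically exact as $c\to\infty$, even for sets without ties.

## 5 Exactness of the conditions

We now show that the constants in Theorem 1(a) and Theorem 2 are exact for every admissible $c$. In the examples of this section, points outside the support may be tied with one another.

An *arrangement* of a finite set $X$ is a linear order on $X$ together with a partition of $X$ into intervals, called *blocks*. Given a distribution $p$ on $X$ and an element $y$, we use the following notation:

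- $f(y)$ is the probability of the elements below $y$ minus that of the elements above $y$;
- $a(y)$ is the probability of the block containing $y$;
- $b(y)$ is the probability of the part of this block strictly below $y$;
- $d(y)$ is the number of elements of this block from $y$ upwards, including $y$.

**Lemma 3.** *Let $c>1$, let $p$ be a positive distribution on $X$, and let $\emptyset\ne X'\subseteq X$. Suppose that a random arrangement with rational probabilities satisfies $\mathbf Ef(y)=0$ for all $y\in X$, and*

$$\mathbf E\big[2c^{-d(y)}a(y)\big]>p(y)+2\,\mathbf Eb(y)\quad\text{for all } y\in X'.\tag{7}$$

*Then, for some $n$, the set $X$ can be identified with a set of untied points of a $c$-separated set $Y\subset\mathbf R^n_+$ so that $p$ is a maximal lottery and $X'\cap\Lambda^n(Y)=\emptyset$.*

**Proof.** Represent the random arrangement as a uniform choice from a finite list, indexed by $i$. For an integer $t\ge2$ put $s_i(y)=\lceil tc^{-d_i(y)}\rceil-1$. By (7), we can choose $t$ so large that

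$$\sum_i\Big(2s_i(y)a_i(y)-t\big(p(y)+2b_i(y)\big)\Big)>0\quad\text{for all } y\in X'.\tag{8}$$

The coordinates will be the pairs $(i,h)$ with $h\in\mathbf Z/t\mathbf Z$.

Fix a large $T\ge c$ and treat the blocks of arrangement $i$ in increasing order. To a block of $\ell$ elements assign the positive numbers

$$v/T,\quad v,\ vc,\ \dots,\ vc^{\ell-1},\quad vc^\ell.$$

Call the first and last of these its *lower* and *upper* values. The remaining numbers are the values of its elements, in order, in all coordinates $(i,h)$. Choose $v$ so that the lower value is at least $c$ times the upper value of the preceding block.

For each $y\in X'$ and $e\in\mathbf Z/t\mathbf Z$, add a point $z^{y,e}$. Its coordinate $(i,h)$ is the upper value of the block of $y$ if $h-e\in\{1,\dots,s_i(y)\}$, and the lower value otherwise. The resulting set $Y$ is $c$-separated, and the points of $X$ are untied.

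For $y\in X$ we have $g(y,p)=t\sum_if_i(y)=0$. For $y\in X'$, omitting the argument $y$ in $s_i,a_i,b_i$, we obtain from (2)

$$g(z^{y,e},p)=\sum_i\Big(s_i\big(2a_i-2b_i-p(y)\big)-(t-s_i)\big(p(y)+2b_i\big)\Big).$$

This is the positive number in (8). Hence $p$ is maximal.

Finally, the mean over $e$ of the coordinate $(i,h)$ of $z^{y,e}$ is at most $c^{d_i}s_i/t+1/T$ times the same coordinate of $y$. Since $s_i<tc^{-d_i}$, this factor is less than 1 for large $T$. Therefore $y\notin\Lambda^n(Y)$. ∎

**Theorem 3.** *Let $c\ge2$. Consider all pairs $(Y,p)$, with any number of criteria, in which $Y$ is $c$-separated and $p$ is a maximal lottery whose support points are untied.*

*(a) For every $r>(c^2-2)/2$, some such pair has a point $y\in S(p)\setminus\Lambda^n(Y)$ with $\max_xp(x)=rp(y)$.*

*(b) The supremum of $\delta(p)$ over these pairs equals $1$ if $c\le3$, and $2/((c-1)(c-2))$ if $c>3$.*

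**Proof.** (a) Let $X=\{u,y,v\}$ and $p(u)=p(v)=rp(y)$. Take the arrangements $u\,|\,y\,v$ and $v\,|\,y\,u$ with equal probabilities, where the bar separates the blocks. The two orders are opposite, so $\mathbf Ef=0$. For $X'=\{y\}$, condition (7) reads $2(1+r)>c^2$, and Lemma 3 applies.

(b) It suffices to treat $c>3$. The remaining case follows by using $c'$-separated sets with $c'\downarrow3$. Put $\kappa=2/((c-1)(c-2))<1$. Theorem 2 gives the upper bound. For the lower bound, fix $\kappa'<\kappa$.

*Choice of probabilities.* For $0<\theta<1$ define

$$Q_0=1,\qquad Q_\ell=\frac{2\theta}{c-2}\sum_{j=1}^{\ell}c^{-j}Q_{\ell-j}\quad(\ell\ge1).$$

Each partial sum $\Sigma$ of this sequence satisfies $\Sigma\le1+\theta\kappa\Sigma$, so the series converges. Summing the recurrence gives $\sum_\ell Q_\ell=1/(1-\theta\kappa)$. Take $\theta$ close to 1, truncate the sequence far enough out, normalize it, and perturb it slightly. We obtain positive rationals $P_0,\dots,P_L$ with sum 1 such that $1-P_0>\kappa'$ and

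$$P_\ell<2\sum_{j=0}^{\ell}c^{-j-1}P_{\ell-j}\qquad(1\le\ell\le L).\tag{9}$$

Let $q$ be a large integer. Let $X$ be the disjoint union of sets $X_0,\dots,X_L$, where $X_\ell$ has $q^{\ell+1}$ elements, each of probability $P_\ell q^{-\ell-1}$. Put $X'=X\setminus X_0$.

*The random arrangement.* A *chain with top $s$* consists of one element from each of $X_L,X_{L-1},\dots,X_s$, in this order from below. Partition $X$ into $q$ chains with top 0 and $q^{s+1}-q^s$ chains with top $s$, for each $1\le s\le L$. Place the chains one after another around an oriented circle. Then permute the elements of each $X_\ell$ uniformly at random.

Independently, choose an element $u$ according to $p$, and cut the circle just before or just after $u$, with equal probabilities. This gives a linear order. Its blocks are the chains, except that a chain which has been cut gives two blocks.

*The condition $\mathbf Ef(y)=0$.* Fix the placement on the circle. For distinct $u,x,y$, put $\omega(u,x,y)=1$ if, starting from $u$, we meet $x$ before $y$, and $\omega(u,x,y)=-1$ otherwise. If $u\in\{x,y\}$, the two cuts order $x$ and $y$ oppositely, so their contributions cancel. Hence the conditional mean of $f(y)$ is

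$$\sum p(u)p(x)\,\omega(u,x,y),$$

where the sum is over distinct $u,x\ne y$. It vanishes because $\omega(u,x,y)=-\omega(x,u,y)$.

*Condition (7).* Let $y\in X_\ell$ with $\ell\ge1$, let $0\le j\le\ell$, and let $q\to\infty$. The chain of $y$ has top $\ell-j$ with probability $(1+o(1))q^{-j}$. The $p$-mass of such a chain is $(P_{\ell-j}+o(1))q^{j-\ell-1}$. It is cut only if it contains $u$, which has conditional probability $o(1)$. If it is not cut, then $d(y)=j+1$. Consequently,

$$\mathbf E\big[2c^{-d(y)}a(y)\big]\ge q^{-\ell-1}\Big(2\sum_{j=0}^\ell c^{-j-1}P_{\ell-j}-o(1)\Big).$$

On the other hand, $p(y)=P_\ell q^{-\ell-1}$ and $b(y)\le q^{-\ell-2}$. By (9), condition (7) holds for large $q$. Lemma 3 now gives a pair with $\delta(p)\ge1-P_0>\kappa'$. ∎

## 6 Problems with arbitrary ties

When ties are allowed, the numbers $p_{i0}$ may differ greatly from one criterion to another. We obtain the weights for Lemma 1 from a nonlinear eigenvalue problem. The existence part of the next lemma is the standard fixed point argument of Perron–Frobenius theory (see [12]).

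**Lemma 4.** *Let $m_i>0$ and $r_i\ge0$ for $i\in N_n$, and put $\sigma=\sum_ir_i$. For $w\in\mathbf R^n_+$ and $b\ge0$ define*

$$\varphi_w(b)=\max\Big\{\sum_it_iw_i:\ t\in[0,1]^n,\ \sum_it_im_i\le b\Big\}.$$

*There exist a positive vector $w$ and a number $\rho>0$ such that*

$$\varphi_w\big((1+r_i)m_i\big)=\rho w_i\quad(i\in N_n),\tag{10}$$

$$\rho^2\le n+\sigma,\tag{11}$$

$$\rho\le2L^2+\frac L{L-2}\sqrt{\max\{n,\sigma\}}\quad\text{for every } L>2.\tag{12}$$

**Proof.** On the standard simplex, the left sides of (10) are positive continuous functions of $w$. Divide them by their sum and apply Brouwer's theorem. This gives (10) with $w$ and $\rho$ positive.

Write $\varphi=\varphi_w$. The function $\varphi(b)/\sqrt b$ is continuous on $(0,\infty)$ and tends to 0 at both ends, so it attains its maximum. Equations (10) are preserved when $m$ and $w$ are multiplied by independent positive constants. We may therefore assume that $\varphi(b)\le\sqrt b$ for all $b$, and that $\varphi(1)=1$.

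Put $e_i=w_i^2/m_i$. Then (10) gives

$$\rho^2e_i\le1+r_i.\tag{13}$$

Let $t$ attain the maximum defining $\varphi(1)$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_it_iw_i\Big)^2\le\sum_it_i^2m_i\cdot\sum_ie_i\le\sum_ie_i.$$

Summing (13) now proves (11).

To prove (12), put

$$H=\{i:w_i>Lm_i\},\qquad I=\{i:m_i/2<w_i\le Lm_i\}.$$

We write $w(H)$, $e(I)$ and so on for sums over these sets. We have $w(H)^2\le\varphi(m(H))^2\le m(H)\le w(H)/L$, so $w(H)\le1/L$. Since $w_i-m_i/2\le e_i/2$,

$$\frac12\le\sum_it_i\Big(w_i-\frac{m_i}2\Big)\le\frac1L+\frac{e(I)}2.$$

Thus $e(I)\ge1-2/L$. Applying the Cauchy–Schwarz inequality on $H$ only, we also get

$$\varphi(b)\le Lb+\sqrt{b\,e(H)}.\tag{14}$$

Put $\tau=\rho-2L^2$. We may assume $\tau>\sqrt n$, since otherwise (12) holds. We claim that

$$\tau^2e_i\le e(H)+\frac L{L-1}\,r_i\qquad(i\in H\cup I).\tag{15}$$

If $1+r_i>L$, this follows from (13). If $1+r_i\le L$, then (10), (14) and $m_i<2w_i$ give $\tau w_i\le\sqrt{(1+r_i)m_ie(H)}$. Together with (13), this yields

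$$\tau^2e_i\le(1+r_i)\min\{1,e(H)\}\le e(H)+r_i,$$

which proves the claim.

Summing (15), we obtain

$$\tau^2\big(e(I)+e(H)\big)\le n\,e(H)+\frac L{L-1}\,\sigma.$$

As $\tau^2>n$, it follows that $\tau^2(1-2/L)\le L\sigma/(L-1)$. Hence $\tau\le L\sqrt\sigma/(L-2)$. ∎

**Theorem 4.** *Let $Y\subset\mathbf R^n_+$ be $c$-separated with $c\ge2$, and let $p$ be any maximal lottery.*

*(a) If $p(y)\ge1/(c-1)$, then $y\in\Lambda^n(Y)$.*

*(b) If $c\ge\sqrt{2n}+5/4$, then $S(p)\cap\Lambda^n(Y)\ne\emptyset$.*

*(c) If $c>64$, then $\delta(p)<n/(c-4c^{2/3})^2$.*

**Proof.** (a) The $i$th term on the right of (4) is at most 1 if $k_i=1$, and at most 2 otherwise. Hence $|D|\,p(y)\le\sum_{i\in U}k_i$, and

$$|D|\le\sum_{i\in U}k_i(c-1)\le\sum_{i\in U}(c^{k_i}-1).$$

Lemma 1 applies with all $w_i=1$.

For (b) and (c), take $y\in S(p)$ and apply Lemma 4 to

$$m_i=p_{i0},\qquad r_i=\frac1{p_{i0}}\sum_{j\ge1}c^{1-j}p_{ij}.$$

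Denote the resulting quantities by $\sigma(y)$ and $\rho(y)$. Since $c\ge2$, inequality (4) implies

$$\sum_{i\in D}m_i\le\sum_{i\in U}c^{k_i-1}(1+r_i)m_i.$$

The function $\varphi_w$ is nondecreasing and concave, and $\varphi_w(0)=0$. It is therefore subadditive, and $\varphi_w(sb)\le s\varphi_w(b)$ for $s\ge1$. By (10),

$$\sum_{i\in D}w_i\le\varphi_w\Big(\sum_{i\in D}m_i\Big)\le\rho(y)\sum_{i\in U}c^{k_i-1}w_i.$$

If $\rho(y)\le c-1$, this gives (3). Consequently,

$$\rho(y)>c-1\quad\text{for all } y\in S(p)\setminus\Lambda^n(Y).\tag{16}$$

Grouping the points of $S(p)$ by their $i$th coordinate shows that $\sum_{y\in S(p)}p(y)p_{ij}(y)/p_{i0}(y)\le1$. Therefore

$$\sum_{y\in S(p)}p(y)\sigma(y)\le\frac{nc}{c-1}.\tag{17}$$

(b) Suppose that the intersection is empty. Then (11), (16) and (17) give $(c-1)^2<2n+n/(c-1)$. But for $c-1\ge\sqrt{2n}+1/4$, the left side exceeds $2n+\sqrt{n/2}$ and the right side is smaller than this number.

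(c) Put $h=c-4c^{2/3}$, so that $0<h\le c-1$. We may assume $h^2\ge n$, since $\delta(p)\le1$. Let $y\in S(p)\setminus\Lambda^n(Y)$. By (16) and (12) with $L=c^{1/3}$,

$$\sqrt{\max\{n,\sigma(y)\}}>(1-2c^{-1/3})(c-1-2c^{2/3})>h+1.$$

Thus $\sigma(y)>(h+1)^2$. Now (17) gives

$$(h+1)^2\delta(p)\le\frac{nc}{c-1}\le\frac{n(h+1)}h,$$

and so $\delta(p)<n/h^2$. ∎

The next example provides lower bounds.

**Example 3.** Let $c>1$, and let $u,K$ be positive integers with $cu<K$ and $q=\lfloor n/K\rfloor\ge2$. Choose disjoint sets $G_1,\dots,G_q$ of $K$ coordinates each. Let $y^s$ equal 1 on $G_s$ and $c$ elsewhere, and let $p$ be a distribution on $y^1,\dots,y^q$.

Call $y^s$ *light* if $p(y^s)<u/(K-u)$. For each light $y^s$, add all points $z$ obtained from it by replacing $u$ of its ones by $c$ and the other $K-u$ ones by 0. The resulting set $Y\subset\{0,1,c\}^n$ is $c$-separated.

We have $g(y^s,y^{s'})=0$ for all $s,s'$. For a point $z$ obtained from $y^s$, formula (2) gives

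$$g(z,p)=u-(K-u)p(y^s)>0.$$

So $p$ is maximal, and by (1) every maximal lottery is supported on $y^1,\dots,y^q$. The mean of the points obtained from a light $y^s$ equals $cu/K<1$ on $G_s$ and agrees with $y^s$ elsewhere. Hence no light point belongs to $\Lambda^n(Y)$.

Taking $K/u$ close to $c$ shows that the constant $1/(c-1)$ in Theorem 4(a) cannot be lowered uniformly in $n$.

Now take $u=1$ and $K=\lfloor c\rfloor+1$. If $q\ge K$, let $p$ be uniform. Then all the points $y^s$ are light, and the LCC misses the support of every maximal lottery. For $c=2$ this happens with $n=9$, so the assumption on ties in Corollary 1 cannot be dropped. If $q<K$, put $p(y^s)=1/K$ for $s<q$, which gives $\delta(p)\ge(q-1)/K$. In both cases

$$\delta(p)\ge\min\{1,\ (n-2K)/K^2\}.\tag{18}$$

**Corollary 2.** *Let $c_n$ be the infimum of those $c>1$ for which every maximal lottery on every $c$-separated set $Y\subset\mathbf R^n_+$ has a support point in $\Lambda^n(Y)$. Then*

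$$\lfloor\sqrt n\rfloor\le c_n\le\sqrt n+O(n^{1/3}).$$

*Moreover, as $c\to\infty$ and $n/c\to\infty$, the supremum of $\delta(p)$ over all $c$-separated sets in $\mathbf R^n_+$ and their maximal lotteries is $(1+o(1))\min\{1,n/c^2\}$.*

**Proof.** If $c<\lfloor\sqrt n\rfloor$, then $q\ge K$ in Example 3 with $K=\lfloor c\rfloor+1$. This gives the lower bound on $c_n$. If $c=\sqrt n+5n^{1/3}$ and $n$ is large, then $c-4c^{2/3}\ge\sqrt n$, and Theorem 4(c) gives $\delta(p)<1$. The last assertion follows from Theorem 4(c) and (18). ∎

**Remark.** With arbitrary ties, the ratio 2 still suffices to reach every undominated set in the sense of Schwartz [13]. Let $Y$ be 2-separated, and let $Z\subseteq Y$ be a nonempty set none of whose points is beaten by a point outside $Z$. Then $Z\cap\Lambda^n(Y)\ne\emptyset$.

To see this, number the distinct values of each criterion consecutively in increasing order, and choose $y\in Z$ with the least sum of these ranks. If $y\notin\Lambda^n(Y)$, Lemma 1 gives a point $z$ with

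$$|D|>\sum_{i\in U}(2^{k_i}-1)\ge\sum_{i\in U}k_i\ge|U|.$$

Then $z$ beats $y$, so $z\in Z$. But $z$ also has a smaller sum of ranks, a contradiction.

## 7 Linear convolution of transformed criteria

As in [4,5], powers and exponentials of the criteria remove the need for a separation assumption.

**Theorem 5.** *Let $Y\subset\mathbf R^n$ be finite and $c\ge2$. Let $\psi$ be one of the following functions:*

- *$\psi(v)=\beta^v$, where $\beta\ge c^{1/\gamma}$ and $\gamma$ is the least positive difference between two values of one criterion;*
- *$\psi(v)=v^\alpha$, provided that $Y$ is $c_0$-separated for some $c_0>1$ and $\alpha\ge\log c/\log c_0$.*

*Then Theorems 1, 2 and 4 hold without the assumption that $Y$ is $c$-separated, if their other assumptions are kept and $\Lambda^n(Y)$ is replaced, also in the definition of $\delta(p)$, by the set of minimizers of the convolutions $\sum_i\lambda_i\psi(y_i)$ with positive weights.*

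**Proof.** Apply $\psi$ to each coordinate. The image of $Y$ is $c$-separated. Since $\psi$ is strictly increasing, it preserves the function $g$, the maximal lotteries and the untied points. It remains to apply the three theorems to the image. ∎

In particular, for problems without ties, the exponent and the base used in Theorems 4 and 6 of [5] suffice for every mode of every maximal lottery. For instance, suppose that $n$ voters rank the alternatives strictly, and let $z_i$ be the position of alternative $z$ in the $i$th ranking. The weights in the proof of Theorem 1 show that every mode $y$ of a maximal lottery minimizes $\sum_i2^{z_i-y_i}$ over all alternatives $z$.

## References

[1] Koopmans T.C. *Analysis of production as an efficient combination of activities.* In: Activity Analysis of Production and Allocation. New York: Wiley, 1951, pp. 33–97.

[2] Geoffrion A.M. *Proper efficiency and the theory of vector maximization.* J. Math. Anal. Appl., 1968, vol. 22, pp. 618–630.

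[3] Burkard R.E., Keiding H., Krarup J., Pruzan P.M. *A relationship between optimality and efficiency in multicriteria 0–1 programming problems.* Computers & Operations Research, 1981, vol. 8, pp. 241–247.

[4] Emelichev V.A., Yanushkevich O.A. *Pareto-optimality conditions in discrete vector optimization problems.* Discrete Math. Appl., 1997, vol. 7, No. 4, pp. 345–352.

[5] Emelichev V.A., Pashkevich A.V. *On scalarization of vector discrete problems of majority choice.* Computer Science Journal of Moldova, 2000, vol. 8, No. 2(23).

[6] Kreweras G. *Aggregation of preference orderings.* In: Mathematics and Social Sciences I. Paris: Mouton, 1965, pp. 73–79.

[7] Fishburn P.C. *Probabilistic social choice based on simple voting comparisons.* Review of Economic Studies, 1984, vol. 51, No. 4, pp. 683–692.

[8] Aziz H., Brandt F., Brill M. *On the tradeoff between economic efficiency and strategyproofness in randomized social choice.* Proceedings of AAMAS, 2013, pp. 455–462.

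[9] Carroll G. *An efficiency theorem for incompletely known preferences.* J. Economic Theory, 2010, vol. 145, No. 6, pp. 2463–2470.

[10] Echenique F., Root J., Sandomirskiy F. *Efficiency in random resource allocation and social choice.* arXiv:2203.06353, 2022.

[11] Cai Z., Gao D.D., Ramakrishnan P., Wang K. *Distortion of metric voting with bounded randomness.* arXiv:2602.08871, 2026.

[12] Lemmens B., Nussbaum R. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[13] Schwartz T. *Rationality and the myth of the maximum.* Noûs, 1972, vol. 6, No. 2, pp. 97–117.
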